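# Memory as a Battery: Buffer Pooling in Energy-Neutral Source-Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether memory can replace battery capacity in an energy-harvesting sensor that compresses and transmits its observations. We use the model of Castiglione and Matz, with the rate functions of their simulations and finite-state Markov inputs. Their rate-distortion-energy function is not jointly convex. At all sufficiently low harvesting rates it is therefore optimal to compress only a fraction of the observations in one source state. In this duty-cycled regime, under a regularity condition and a positive-variance condition, a memory of size $A$ and a battery of size $B$ act as one store of size $L=B+\vartheta A$. Here $\vartheta$ is the compression energy per unit of stored data. The minimum distortion exceeds its large-buffer limit by $(\kappa+o(1))/L^2$, with explicit $\kappa$, once each buffer exceeds an explicit multiple of $\ln L$. These multiples are sharp. In particular, the published distortion limit and the published lower bound $\Omega(A^{-2})+\Omega(B^{-2})$ both fail in this regime.

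## I. Introduction

An energy-harvesting sensor smooths its operation with two buffers. A battery absorbs fluctuations of the energy supply, and a memory absorbs the mismatch between compression and transmission. The two differ in cost and lifetime, so a designer would like to know how much of one can be traded for the other.

Castiglione and Matz [1], building on [2] and on Tse's analysis of buffered compression [3], studied the distortion achievable with memory size $A$ and battery size $B$. They state that it exceeds a benchmark $\bar D^*$ by $\Omega(A^{-2})+\Omega(B^{-2})$. They also give a policy whose gap is $O(A^{-2}\ln^2A)+O(B^{-2}\ln^2B)$. By these results, neither buffer can make up for a shortage of the other.

The converses in [1], [2] apply Jensen's inequality to the pair (distortion, compression energy). This requires joint convexity of the rate-distortion-energy function, but only separate convexity is assumed. The function simulated in [1], taken from [4], is not jointly convex.

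In this paper we show that, for that function, the lack of convexity changes the answer. For a range of harvesting rates, the optimal encoder is indifferent between compressing and skipping the observations of one source state. By choosing *which* of them to compress, it can move slack between the two buffers at no cost. Compressed data waiting in memory then serves as stored compression energy.

For regular duty-cycled sensors with positive variance, as defined in Section III, we prove the following.

- The large-buffer limit $\bar D^\circ$ of the distortion is strictly smaller than $\bar D^*$.
- The gap to $\bar D^\circ$ is asymptotically $\kappa/(B+\vartheta A)^2$, unless one buffer is logarithmically small.
- The logarithmic size that each buffer must keep has a sharp constant, given by Lundberg exponents.

The converses hold for all causal policies. When the buffers have comparable sizes, the main rule of our policy is to compress a marginal observation exactly when the battery is at least as full as the memory.

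Several ingredients are known. Nonconvex energy costs are known to favor bursty operation [5]. This was studied for source-channel coding offline in [6], and online without a data buffer in [7]. Merging resources into one workload is the idea behind resource pooling in queueing networks [8]. The tangent-shaped drift that we apply to the pooled level solves the problem of keeping a Brownian motion in an interval with least energy [9].

Other work on finite buffers includes the squared-logarithmic gaps of [10] and the Lyapunov methods of [11], [12]. Logarithmic reserves also appear in recent work on trading with a single store [13]. We know of no earlier result that gives an exchange rate between battery and memory, or the least size of the buffer being replaced.

## II. System Model

We use the model of [1] with the rate functions of its Section IV. Energy and data are normalized per channel use, and data are measured in nats.

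The observation state $Q_k$, the channel state $H_k$ and the harvested energy $E_{\mathrm h,k}\ge0$ form a vector $s_k$. We assume that $s_k$ is a stationary, irreducible, aperiodic Markov chain on a finite set, with transition matrix $\mathsf P$. The mean harvest is $\bar E>0$.

*Energy buffer.* In slot $k$ the sensor spends $E_{\mathrm s,k}$ on compression and $E_{\mathrm t,k}$ on transmission, with $E_{\mathrm s,k}+E_{\mathrm t,k}\le E_k$. The battery level obeys
$$E_{k+1}=\min\{B,\;E_k-E_{\mathrm s,k}-E_{\mathrm t,k}+E_{\mathrm h,k}\}.$$

*Source encoder.* In state $q$, a rate parameter $R\ge0$ and an energy $E_{\mathrm s}$ give the distortion and output size
$$D=D_{\max}-v_q(1-e^{-R}),\qquad f=R\,\xi(E_{\mathrm s}),\qquad \xi(E)=c_0\max\{1,(E/E_{\mathrm m})^{-\gamma}\}.$$
The constants $c_0,E_{\mathrm m},\gamma$ are positive. The numbers $v_q=D_{\max}-D_{\mathrm{mmse}}(q)$ are positive and distinct. With $R=0$ the observation is *skipped*: then $D=D_{\max}$ and $f=0$, for any $E_{\mathrm s}\ge 0$.

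*Transmitter.* In state $h$ the link carries up to $g_h(E_{\mathrm t})=\ln(1+E_{\mathrm t}/N_h)$, where $N_h>0$.

*Data buffer.* The queue length obeys
$$X_{k+1}=\min\{A,\;[X_k-g_{H_k}(E_{\mathrm t,k})]^++f_k\}.$$
A packet that meets a full memory or an empty battery is lost and incurs distortion $D_{\max}$.

## III. Problem Statement and Main Results

### A. Problem Statement

A policy chooses $(R,E_{\mathrm s},E_{\mathrm t})$ from the present and past values of $(E_k,X_k,Q_k,H_k)$. Let $\bar D^{\min}(A,B)$ be the infimum over policies of $\limsup_J J^{-1}\sum_{k\le J}\mathbb E[D_k]$.

The benchmark $\bar D^*$ of [1] allows one source action for each $q$ and one transmit energy for each $h$. It is the infimum of the mean distortion over such choices, subject to $\mathbb E[f]\le\mathbb E[g]$ and $\mathbb E[E_{\mathrm s}+E_{\mathrm t}]\le\bar E$.

Write $Y_k=(X_k-A/2,\;B/2-E_k)$ and $y_k=Y_{k+1}-Y_k$. The *nominal increment* of an action is
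$$(f-g_h(E_{\mathrm t}),\;E_{\mathrm s}+E_{\mathrm t}-E_{\mathrm h}).$$
Let $\mathcal A_s$ consist of the pairs $(D,y)$ in which $y$ is componentwise at least the nominal increment of an action with distortion $D$.

Every policy has $(D_k,y_k)\in\mathcal A_{s_k}$. Indeed, unused link capacity and battery overflow only raise $y_k$, and a lost packet can be counted as skipped.

For positive prices $p=(\lambda,\mu)$ of data and energy, define
$$\varphi_s(p)=\min_{(D,y)\in\mathcal A_s}(D+p\cdot y),\qquad \Phi(p)=\mathbb E[\varphi_s(p)],\qquad \bar D^\circ=\sup_p\Phi(p).$$
We study the gap $\Delta(A,B)=\bar D^{\min}(A,B)-\bar D^\circ$.

Put $w=\lambda/\mu$. In the minimum defining $\varphi_s$, the transmitter uses $E_{\mathrm t}=(w-N_h)^+$. The encoder minimizes
$$F_q(R)=\mu\,\Gamma(wR)-v_q(1-e^{-R}),$$
where, with $x_{\mathrm m}=E_{\mathrm m}/(\gamma c_0)$,
$$\Gamma(x)=\inf_{E>0}\{x\xi(E)+E\}=\begin{cases}(1+1/\gamma)\,E_{\mathrm m}(x/x_{\mathrm m})^{1/(1+\gamma)},&x\le x_{\mathrm m},\\ c_0x+E_{\mathrm m},&x\ge x_{\mathrm m}.\end{cases}$$

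Skipping is always a local minimum of $F_q$. There is at most one other local minimum, $R_q$ (Lemma 1). We call $q$ *marginal* if both are global minima. This happens exactly when
$$\mu=v_q\Psi(w),\qquad \Psi(w)=\max_{R>0}\frac{1-e^{-R}}{\Gamma(wR)}.$$
Hence at most one state is marginal.

Let $y^0(s;p)$ and $y^1(s;p)$ be the minimizing increments when a marginal state is skipped and compressed, respectively.

**Definition 1.** The sensor is *duty-cycled* if there are prices $p^*$ with a marginal state $q^\circ$, and a number $\rho\in(0,1)$, such that
$$(1-\rho)\,\mathbb E[y^0(s;p^*)]+\rho\,\mathbb E[y^1(s;p^*)]=0.\tag{1}$$
The prices are *regular* if $w\ne N_h$ for all $h$, and $wR_q\neq x_{\mathrm m}$ for all $q$ in which compressing is optimal. A duty-cycled sensor is regular if $p^*$ is.

We abbreviate $y^j(s;p^*)$ to $y^j(s)$. Let $f^\circ$ and $E^\circ$ be the output size and compression energy of a marginal packet. Then
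$$y^1(s)-y^0(s)=\mathrm I\{q=q^\circ\}\,(f^\circ,E^\circ).$$
By (1), $y^0$ has mean $-\rho\Pr(q^\circ)(f^\circ,E^\circ)$, and $y^1$ has mean $(1-\rho)\Pr(q^\circ)(f^\circ,E^\circ)$.

### B. Lower bound on the achievable distortion

All proofs are in the Appendix.

**Proposition 1.**

(a) For all $A$ and $B$, we have $\Delta(A,B)\ge0$.

(b) If the sensor is duty-cycled, then $\bar D^\circ=\Phi(p^*)<\bar D^*$.

(c) Fix the rate functions and the distributions of $Q_k$ and $H_k$. The sensor is duty-cycled and regular for all sufficiently small $\bar E$. As $\bar E\to0$,
$$D_{\max}-\bar D^\circ=\Theta(\bar E),\qquad D_{\max}-\bar D^*=O(\bar E^{1+\gamma}).$$

From now on, except in Proposition 4, the sensor is duty-cycled and regular. Define
$$\vartheta=E^\circ/f^\circ,\qquad L=B+\vartheta A,\qquad n=(\vartheta,-1).$$
Up to a constant, $n\cdot Y$ is the *pooled level* $E+\vartheta X$. Its increment $z(s)=n\cdot y^j(s)$ does not depend on $j$ and has mean zero. Let
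$$\sigma^2=\lim_{J\to\infty}J^{-1}\operatorname{var}\sum_{k\le J}z(s_k).$$
**We assume $\sigma^2>0$.** This holds, for example, if the harvest is independent of $(Q_k,H_k)$ and has positive asymptotic variance.

For small $|\tau|$, let $p(\tau)$ be the price vector near $p^*$ whose energy price is $\mu^*-\tau$ and which keeps $q^\circ$ marginal. Put
$$\chi=-\frac{d^2}{d\tau^2}\Phi(p(\tau))\Big|_{\tau=0},\qquad \kappa=\frac{\pi^2\sigma^4}{2\chi}.$$
Lemma 2 shows that $\chi>0$.

These constants have closed forms when all compression energies are below $E_{\mathrm m}$. With $\bar g$ the mean link rate and all quantities taken at $p^*$,
$$\vartheta=\gamma w,\qquad z=E_{\mathrm h}-E_{\mathrm t}-\gamma w\,g,\qquad \chi=\frac{(1+\gamma)w}{\mu}\big[\gamma\bar g+(1+\gamma)\Pr(N_H<w)\big].\tag{2}$$
In this case the fluctuations of the source cancel from $z$.

Finally, let $u(s)$ be a function with negative mean. Let $\Lambda_u(\theta)$ be the logarithm of the spectral radius of the matrix $[\mathsf P(s,s')e^{\theta u(s')}]$. The Lundberg exponent of $u$ is
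$$\theta(u)=\sup\{\theta\ge0:\Lambda_u(\theta)\le0\}\in(0,\infty].$$
With subscripts denoting components, set
$$\ell_A=\frac1{\theta(y^0_1)}+\frac1{\theta(-y^1_1)},\qquad \ell_B=\frac1{\theta(y^0_2)}+\frac1{\theta(-y^1_2)}.$$

**Proposition 2.** For every $\epsilon>0$ there is an $L_0$ such that
$$\Delta(A,B)\ge(1-\epsilon)\,\kappa/L^2\qquad\text{if }L\ge L_0.$$
Moreover, $\Delta(A,B)\ge e^{-(1+\epsilon)A/\ell_A}$ if $\ell_A>0$ and $A\ge L_0$. Likewise, $\Delta(A,B)\ge e^{-(1+\epsilon)B/\ell_B}$ if $\ell_B>0$ and $B\ge L_0$.

### C. Distortion achievable with finite buffer size

Our policy has two controls. It steers the pooled level by small price changes, and it keeps the two buffers in balance by skipping or compressing marginal observations. For a center $Y^{\mathrm c}$ and a weight $\omega\in[0,1]$, let
$$Z=n\cdot(Y-Y^{\mathrm c}),\qquad T=b\cdot(Y-Y^{\mathrm c}),\qquad b=\Big(\frac{1-\omega}{f^\circ},\frac{\omega}{E^\circ}\Big).$$
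Compressing a marginal packet instead of skipping it adds one to $T$ and leaves $Z$ unchanged.

**Definition 2.** Fix small $\epsilon,\eta>0$. Choose $\omega$, $Y^{\mathrm c}$ and limits $T_\pm$ as follows.

1. If $\min\{\vartheta A,B\}\ge\sqrt L$, take $\omega=\vartheta A/L$, $Y^{\mathrm c}=0$ and $T_\pm=\ln^2L$. Then $T$ is a positive multiple of $X/A-E/B$.
2. If $B<\sqrt L$, take $\omega=1$. Fix positive numbers $\theta_+<\theta(y^0_2)$ and $\theta_-<\theta(-y^1_2)$ with $\ell:=1/\theta_++1/\theta_-\le\ell_B+\epsilon/4$. Put $B_\pm=B/(\theta_\pm\ell)$. Place the center at $X=A/2$, $E=B_+$, and take $T_\pm=(B_\pm-\sqrt B)/E^\circ$.
3. If $\vartheta A<\sqrt L$, take $\omega=0$. Define $A_\pm$ in the same way from $y^0_1$, $y^1_1$ and $\ell_A$. Place the center at $X=A_-$, $E=B/2$, and take $T_\pm=(A_\pm-\sqrt A)/f^\circ$.

Let $t=L^{-5/6}$ and $a=\pi\sigma^2/[\chi(1-2\eta)L]$. Let $\tau(\cdot)$ solve
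$$\tau'=\frac{\chi}{\sigma^2}(a^2+\tau^2)\Big(1-\frac{\tau^2}{t^2}\Big),\qquad\tau(0)=0.\tag{3}$$
The *safe region* is given by $|Z|\le(1-\eta)L/2$ and $-T_-\le T\le T_+$.

In the safe region, the policy takes the minimizing action at the prices $p(\tau(Z_k))$. It compresses a marginal observation if and only if $T_k\le0$. When the state leaves the safe region, the policy runs the recovery procedure described in the Appendix.

**Proposition 3.** For every $\epsilon>0$ and all sufficiently large $A$ and $B$,
$$\Delta(A,B)\le(1+\epsilon)\frac{\kappa}{L^2}+e^{-A/(\ell_A+\epsilon)}+e^{-B/(\ell_B+\epsilon)}.$$
The bound is achieved by the policy of Definition 2 with $\eta$ small enough, possibly using only part of the buffers.

No relation between $A$ and $B$ is assumed. Since $\bar D^{\min}\to\bar D^\circ<\bar D^*$, the benchmark of [1] is not a lower bound for these sensors. The next statement shows that the scaling law of [1] fails even after the benchmark is corrected.

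**Corollary 1.** Fix $\epsilon>0$.

(a) If $L\to\infty$ with $A\ge(2\ell_A+\epsilon)\ln L$ and $B\ge(2\ell_B+\epsilon)\ln L$, then
$$\Delta(A,B)\sim\frac{\pi^2\sigma^4}{2\chi\,(B+\vartheta A)^2}.$$

(b) If $A,B\to\infty$ with $A\le(2\ell_A-\epsilon)\ln L$ or $B\le(2\ell_B-\epsilon)\ln L$, then $L^2\Delta(A,B)\to\infty$.

(c) Suppose that $y_2^0(s)<0<y^1_2(s)$ for every $s$. Then the conclusion of (a) holds as $A\to\infty$ for every *fixed*, sufficiently large $B$.

The condition in (c) holds, for instance, when the source and channel are static and the harvest stays close enough to its mean.

Pooling depends on the marginal state. Without one, the same proof technique recovers the lower bound of [1].

**Proposition 4.** Suppose that some regular prices $p^*$ have no marginal state, and that the minimizing increments $y(s)$ have mean zero. Suppose also that both components of $y(s)$ have positive asymptotic variance. Then $\bar D^\circ=\bar D^*$, and $\Delta(A,B)\ge c\,(A^{-2}+B^{-2})$ for some $c>0$ and all large $A,B$.

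## IV. Numerical Results

We evaluate the formulas for the parameters simulated in [1]. We take $D_{\max}=1$ and use the same logarithmic base in both rate functions, since [1] does not fix these choices. The values below are rounded evaluations, not simulations, and no proof relies on them.

With energy in nJ per channel use, the parameters are
$$c_0=E_{\mathrm m}=1,\quad\gamma=2/3,\quad\bar E=0.25,\quad N_h\in\{0.00251,\,0.0251\},\quad v_q\in\{0.557,\,0.909\}.$$
The two channel states are equally likely, as are the two source states.

The energy balance $\bar E=\mathbb E[(w-N_H)^+]+\gamma w\bar g$ gives $w\approx0.0985$. The low-SNR source state is marginal, with $R\approx0.947$ and $\rho\approx0.35$. The high-SNR state is always compressed, with $R\approx1.66$. With these choices, the example of [1] is itself duty-cycled and regular.

We obtain $\bar D^\circ\approx0.572$ and $\bar D^*\approx0.586$. The difference is about $1.4\%$ of $D_{\max}$, compared with the finite-buffer gap of $0.2\%$ reported in [1]. The exchange rate is $\vartheta\approx0.046$ nJ per bit. At that rate, the 75 kB memory considered there is worth about 27 µJ of battery.

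## V. Concluding Remarks

For a regular duty-cycled sensor with $\sigma^2>0$, battery and memory are asymptotically perfect substitutes. A small gap $\Delta$ requires a pooled size of about $\sqrt{\kappa/\Delta}$. Nearly all of it can be supplied by the cheaper buffer, because the other needs a size of only $O(\ln(1/\Delta))$.

We have not treated the boundary cases $\rho\in\{0,1\}$ or irregular prices. When one buffer is below its logarithmic threshold, our bounds determine the exponent of the gap but not its prefactor.

## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $A$, $B$ or $k$. We write $\mathbb E_{k-1}$ for expectation given everything up to the end of slot $k-1$, which determines $Y_k$.

For a function $u(s)$, let $\bar u$ be its mean and let $\hat u=\sum_{i\ge1}(\mathsf P^iu-\bar u)$. Then $\max|\hat u|\le C\max|u|$, and
$$\mathbb E_{k-1}[u(s_k)+\hat u(s_k)-\hat u(s_{k-1})]=\bar u.\tag{4}$$
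In this notation, $\sigma^2=\mathbb E[z^2+2z\hat z]$.

The *regret* of $(D,y)\in\mathcal A_s$ at prices $p$ is
$$\delta_p=D+p\cdot y-\varphi_s(p)\ge0.$$
We write $\delta_k$ for the regret at $p^*$ in slot $k$.

### Proof of Proposition 1

**Lemma 1.** Fix positive prices $p^*$.

(a) $F_q$ has at most one positive local minimizer $R_q$. It depends smoothly on $p$ wherever $wR_q\ne x_{\mathrm m}$.

(b) We have $\delta_p\ge c|y|-C$, uniformly for $p$ near $p^*$.

(c) For each $\eta>0$ there is a $c_\eta>0$ such that
$$\operatorname{dist}\big(y,\{y^0(s),y^1(s)\}\big)\le\eta+\delta_{p^*}/c_\eta.$$

*Proof.* (a) The derivative $F_q'(R)$ has the sign of $\ln(\lambda/v_q)+R+\ln\Gamma'(wR)$, where
$$\Gamma'(x)=c_0\max\{1,(x/x_{\mathrm m})^{-\gamma/(1+\gamma)}\}.$$
That function of $R$ is convex, is constant on no interval, and tends to $+\infty$ at $0$ and at $\infty$. It therefore changes from negative to positive at most once, and does so with positive slope. The implicit function theorem gives smoothness.

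(b) Write $y$ as a nominal increment plus a vector $y'\ge0$. Then
$$p\cdot y=\lambda f+\mu E_{\mathrm s}+\big(\mu E_{\mathrm t}-\lambda g_h(E_{\mathrm t})\big)+p\cdot y'-\mu E_{\mathrm h}.$$
Since $g_h$ is sublinear and $D$ is bounded, the claim follows.

(c) Suppose not. By (b), there is then a sequence with $\delta_{p^*}\to0$ that stays at distance at least $\eta$ from both points. Along it, $y'\to0$ and $E_{\mathrm t}\to(w-N_h)^+$. Also $F_q(R)\to\min F_q$ and $\lambda f+\mu E_{\mathrm s}-\mu\Gamma(wR)\to0$.

Along a subsequence, $R$ converges to a global minimizer of $F_q$. If the limit is $0$, then $f$ and $E_{\mathrm s}$ tend to $0$. If it is $R_q$, then $E_{\mathrm s}$ tends to the unique minimizer in $\Gamma(wR_q)$. In both cases $y$ converges to $y^0(s)$ or $y^1(s)$, a contradiction. ∎

*Part (a).* Sum the inequality $D_k+p\cdot y_k\ge\varphi_{s_k}(p)$ over $k$. The increments $y_k$ telescope, and $Y_k$ is bounded. Hence $\bar D^{\min}\ge\Phi(p)$ for every $p$.

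*Part (b).* Mix the two minimizing actions at $p^*$ with weights $1-\rho$ and $\rho$. By (1), the mean of $D+p\cdot y$ under this mixture equals $\Phi(p^*)$ for every $p$. Therefore $\Phi(p)\le\Phi(p^*)$, and $\bar D^\circ=\Phi(p^*)$. Telescoping also shows that the gap of any policy equals
$$\limsup_{J\to\infty}J^{-1}\sum_{k\le J}\mathbb E[\delta_k].\tag{5}$$

A feasible point for $\bar D^*$ has a mean nominal increment $\bar y\le0$. Its objective value is $\bar D^\circ+\mathbb E[\delta_{p^*}]-p^*\cdot\bar y$. If this tends to $\bar D^\circ$, then $\mathbb E[\delta_{p^*}]\to0$ and $\bar y\to0$.

However, such a point uses a single source action in state $q^\circ$. By the proof of Lemma 1(c), a subsequence of $\bar y$ converges to $\mathbb E[y^0]$ or to $\mathbb E[y^1]$. Both are nonzero, so $\bar D^*>\bar D^\circ$.

*Part (c).* Let $q^\circ$ maximize $v_q$, and let $N_{\min}=\min_hN_h$. For $w>N_{\min}$, take $\mu=v_{q^\circ}\Psi(w)$. Then $q^\circ$ is marginal, and all other states are skipped.

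The maximizer in $\Psi(w)$ is unique by Lemma 1(a). Hence $f^\circ$ and $E^\circ$ are positive and continuous in $w$. Condition (1) reads
$$\rho=\frac{\bar g(w)}{\Pr(q^\circ)f^\circ},\qquad \bar E=\mathbb E[(w-N_H)^+]+\frac{E^\circ}{f^\circ}\,\bar g(w).$$
Both right-hand sides are continuous and of order $w-N_{\min}$ as $w\downarrow N_{\min}$. Every small $\bar E$ is therefore attained with $0<\rho<1$ and $\rho=\Theta(\bar E)$. This gives $D_{\max}-\bar D^\circ=\Theta(\bar E)$.

If $wR_{q^\circ}\le x_{\mathrm m}$, the equations $F_{q^\circ}=F'_{q^\circ}=0$ give $e^R-1=(1+\gamma)R$. This has one positive root, so $wR_{q^\circ}=x_{\mathrm m}$ for at most one $w$. Hence all $w$ close enough to $N_{\min}$ are regular.

Finally, a feasible point for $\bar D^*$ has $E_{\mathrm s}\le C\bar E$. It also has $f\le C\bar E$, because $g_h(E)\le E/N_h$. Thus $R\le CfE_{\mathrm s}^\gamma\le C\bar E^{1+\gamma}$. ∎

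### Proof of Proposition 2

**Lemma 2.** For small $|\tau|$, the functions $p(\tau)$ and $y^j(s;p(\tau))$ are smooth. There are a vector $m$ and functions $\beta$ and $\chi^j$ such that
$$\begin{aligned}p(\tau)&=p^*+\tau n+\tau^2m+O(|\tau|^3),\\ \varphi_s(p(\tau))&=\varphi_s(p^*)+\tau z(s)+\tau^2\beta(s)+O(|\tau|^3),\\ n\cdot y^j(s;p(\tau))&=z(s)-\tau\chi^j(s)+O(\tau^2).\end{aligned}$$
Moreover, $\bar\beta=-\chi/2<0$. Also $\chi^j(s)\ge\chi^{\mathrm t}(s):=\mathrm I\{N_h<w\}(\vartheta+w)^2/\lambda$, and $\chi^{\mathrm t}$ has positive mean.

*Proof.* Near $p^*$, let $\varphi^j_s(p)$ be the value of the locally optimal action that skips ($j=0$) or compresses ($j=1$) in state $q^\circ$. It is smooth by regularity and Lemma 1(a). Its gradient is the increment of that action, by the envelope theorem.

The function $F_{q^\circ}(R_{q^\circ})$ has gradient $(f^\circ,E^\circ)$ at $p^*$. Its zero set is therefore a smooth curve with tangent $n$. On this curve $\varphi_s=\varphi^0_s=\varphi_s^1$. The three expansions follow, with $\chi^j=-n^\top\nabla^2\varphi_s^j(p^*)\,n$ and $2\beta=-\chi^j+2m\cdot y^j$.

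The source part of $\varphi^j_s$ is locally a minimum of affine functions of $p$, so it is concave. When $N_h<w$, the transmitter part is $\lambda-\mu N_h-\lambda\ln(w/N_h)$, which contributes $\chi^{\mathrm t}$ to $\chi^j$. This case has positive probability, because (1) forces $\bar g>0$.

Averaging $2\beta$ with the weights in (1) removes the term in $m$. Hence $\chi=\mathbb E[(1-\rho)\chi^0+\rho\chi^1]>0$. ∎

To obtain (2), note that below $E_{\mathrm m}$ every compressing action has $E_{\mathrm s}=\gamma wf$. The source parts then depend on $p$ only through $\lambda\mu^\gamma$, which is constant along $p(\tau)$. Thus $\lambda''(0)=\gamma(1+\gamma)w/\mu$, and $\chi=\mathbb E[\chi^{\mathrm t}]+\lambda''(0)\,\bar g$.

The next lemma serves both the converse and the achievability proof. It uses the standard device of correcting a test function by (4). The extra term $\tau^2m\cdot Y$ accounts for the curvature of $p(\tau)$. We move the origin of $Y$ to any fixed center in the state rectangle, so that $|Y|\le CL$, and put $Z=n\cdot Y$.

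**Lemma 3.** Let $L$ be large and $1/L\le t\le L^{-1/2}$. Let $\tau(Z)$ satisfy $|\tau|\le t$, $|\tau'|\le Ct^2$ and $|\tau''|\le Ct^3$. Put $\tilde\tau=\tau+2\tau\tau'\,m\cdot Y$.

There is a function $V$ with $|V(Y,s)-V(Y',s')|\le C(1+|Y-Y'|)$ such that, under every policy, $V_k=V(Y_k,s_{k-1})$ satisfies
$$\mathbb E_{k-1}[D_k+V_{k+1}-V_k]=\bar D^\circ+\tfrac12(\sigma^2\tau'-\chi\tau^2)(Z_k)+\mathbb E_{k-1}[\tilde\delta_k+\mathcal R_k].\tag{6}$$
Here $\tilde\delta_k$ is the regret at the prices $p(\tilde\tau(Y_k))$, and
$$|\mathcal R_k|\le Ct^2\,|n\cdot y_k-z(s_k)|\,(1+|y_k|)+CLt^4(1+|y_k|)^3.\tag{7}$$

*Proof.* Let $\psi=z^2/2+z\hat z$, so that $\bar\psi=\sigma^2/2$. Let $\phi(s)=\varphi_s(p^*)$. Define
$$W(Y)=p^*\cdot Y+\int_0^Z\tau+\tau^2\,m\cdot Y,\qquad V=W+\hat\phi+\tilde\tau\hat z+\tau^2\hat\beta+\tau'\hat\psi.$$
We have $t^3\le Lt^4$ and $|\tilde\tau-\tau|\le CLt^3\le Ct$. Hence $\tilde\tau^2=\tau^2+O(Lt^4)$. Differentiation gives
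$$\begin{aligned}\nabla W&=p^*+\tilde\tau n+\tau^2m=p(\tilde\tau)+O(Lt^4),\\ \nabla^2W&=\tau'nn^\top+O(Lt^4),\qquad \nabla\tilde\tau=\tau'n+O(Lt^4).\end{aligned}$$
In particular, $V$ has the stated Lipschitz property.

Write $Y,y,s$ for $Y_k,y_k,s_k$, and evaluate $\tau,\tau',\tilde\tau$ at $Y$. Let $\simeq$ denote equality up to $O(Lt^4(1+|y|)^3)$. By Taylor's theorem,
$$V(Y+y,s)-V(Y,s)\simeq p(\tilde\tau)\cdot y+\tau'\big[\tfrac12(n\cdot y)^2+\hat z\,n\cdot y\big].$$
By Lemma 2,
$$D_k+p(\tilde\tau)\cdot y\simeq\tilde\delta_k+\phi+\tilde\tau z+\tau^2\beta.$$
The bracket in the first display equals
$$\psi+(n\cdot y-z)\big(\tfrac12(n\cdot y+z)+\hat z\big).$$
Consequently, with $\mathcal R_k$ as in (7),
$$D_k+V_{k+1}-V(Y_k,s_k)=\tilde\delta_k+\mathcal R_k+(\phi+\tilde\tau z+\tau^2\beta+\tau'\psi)(s_k).$$
Add $V(Y_k,s_k)-V(Y_k,s_{k-1})$ to both sides, and apply (4) to $\phi$, $z$, $\beta$ and $\psi$. This gives (6). ∎

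*The quadratic bound.* Take the center at $Y=0$, so that $|Z|\le L/2$. For a fixed $\eta\in(0,1)$, let
$$\tau(Z)=\frac{\sigma^2\alpha}{\chi}\tan(\alpha Z),\qquad \alpha=\frac{(1-\eta)\pi}{L}.$$
Lemma 3 applies with $t=C/L$, and
$$\tfrac12(\sigma^2\tau'-\chi\tau^2)=(1-\eta)^2\kappa/L^2.$$

Fix $\eta'>0$ and a large constant $K$. For large $L$, we bound $\tilde\delta_k+\mathcal R_k$ from below in three cases.

- Suppose $|y_k|\ge K$. Lemma 1(b) gives $\tilde\delta_k\ge c|y_k|$. Since $|y_k|\le CL$, (7) gives $|\mathcal R_k|\le C|y_k|/L$. The sum is nonnegative.
- Suppose $|y_k|<K$ and $|n\cdot y_k-z(s_k)|\ge\eta'$. By Lemma 1(c), $\delta_k$ is at least a positive constant depending on $\eta'$. Also $\tilde\delta_k=\delta_k+O(1/L)$ and $\mathcal R_k=O(L^{-2})$. The sum is again nonnegative.
- In the remaining case, $\tilde\delta_k\ge0$ and $|\mathcal R_k|\le C\eta'L^{-2}+CL^{-3}$, with $C$ independent of $\eta'$.

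Sum (6) over $k$. Since $V$ is bounded for fixed $A$ and $B$, every policy has a gap of at least
$$\big[(1-\eta)^2\kappa-C\eta'-C/L\big]\,L^{-2}.$$
Choosing first $\eta$ and then $\eta'$ small proves the bound.

*The exponential bounds.* We treat the battery. The proof for the memory is the same, with first components in place of second components.

We use the following form of Cramér's theorem [14, Theorem 3.1.2]. From any initial state, the empirical means of $u(s_i)$ satisfy a large deviation principle whose rate function is the Legendre transform of $\Lambda_u$. The function $\Lambda_u$ is smooth and convex, with $\Lambda_u(0)=0$ and $\Lambda_u'(0)=\bar u$.

In this proof let $\theta_+=\theta(y_2^0)$, $\theta_-=\theta(-y_2^1)$ and $B_\pm=B/(\theta_\pm\ell_B)$. Then $B_++B_-=B$. In every slot, therefore, $E_k\le B_+$ or $B-E_k\le B_-$. If one exponent is infinite, the alternative belonging to the other always holds, and we use only that one.

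Suppose that $E_k\le B_+$. Put $u=y^0_2$ and $v=\Lambda_u'(\theta_+)>0$. Since $\Lambda_u(\theta_+)=0$, the rate function at $v$ equals $\theta_+v$. Fix a small $\eta>0$, and let $J=\lceil(B_++1)/(v-2\eta)\rceil$. For large $B$, the event
$$\sum_{i=k}^{k+J-1}u(s_i)\ge J(v-\eta)$$
has conditional probability at least $e^{-J(\theta_+v+\eta)}$.

Since $y_2^1\ge y_2^0$, Lemma 1(c) gives
$$y_{i,2}\ge u(s_i)-\eta-\delta_i/c_\eta.$$
The battery cannot fall below zero, so these $J$ increments sum to at most $B_+$. On the event above, the $J$ regrets therefore sum to at least $c_\eta$.

The alternative $B-E_k\le B_-$ is symmetric, with $u=-y^1_2$. In both cases, the expected regret over the next $O(B)$ slots is at least $\exp[-(1+O(\eta))B/\ell_B]$. Averaging over $k$ in (5), and taking $\eta$ small, completes the proof. ∎

### Proof of Proposition 3

**Lemma 4.** There is a constant $C_0$ with the following property. Let $Y'$ be a state at distance more than $C_0$ from the boundary of the state rectangle. From any state $Y$, the sensor can come within distance $C_0$ of $Y'$ in conditional expected time at most $C(1+|Y-Y'|)$.

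*Proof.* We first adjust the memory. To raise it, compress with $R=E_{\mathrm s}=1$ and do not transmit. To lower it, skip and transmit with $E_{\mathrm t}=1$. Take the appropriate step whenever $E>1$, and otherwise stay idle.

Each step moves $X$ by an amount between two positive constants. Each wait has bounded conditional mean, because the chain is finite and irreducible and $\bar E>0$. So $X$ comes within a constant of $X'$ after $O(|X-X'|)$ steps, which use $O(|X-X'|)$ energy.

We then adjust the battery. If $E>E'$, skip and spend the surplus at the encoder. Otherwise stay idle until $E\ge E'$. The final level exceeds $E'$ by at most the largest harvest. ∎

*Recovery.* The policy uses Lemma 4 whenever the state is outside the safe region.

- If the limit on $Z$ is violated, the target is the center. The same target is used at the start.
- If only a limit on $T$ is violated, the target has $T=0$. Its $Z$-coordinate is the current one moved toward zero by a large constant $C_1$, or zero if $|Z|\le C_1$.

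We call the other slots *regular slots*. We first assume that
$$A\ge(2\ell_A+\epsilon)\ln L,\qquad B\ge(2\ell_B+\epsilon)\ln L,\qquad L\to\infty.\tag{8}$$

*Step 1: geometry.* The coordinates are inverted by
$$Y-Y^{\mathrm c}=Z\,\big(\omega/\vartheta,\;\omega-1\big)+T\,(f^\circ,E^\circ).$$
In each case of Definition 2, this shows that the distance from the safe region to the boundary tends to infinity.

The actions in regular slots are bounded. They are therefore feasible, lose no packet, and produce exactly their nominal increments. Every recovery ends in the safe region, with $|T|\le C$.

*Step 2: regular slots.* The solution of (3) is odd and increasing, with $|\tau|<t$. It satisfies the hypotheses of Lemma 3, and
$$\tfrac12(\sigma^2\tau'-\chi\tau^2)\le\frac{\chi a^2}{2}=\frac{\kappa}{(1-2\eta)^2L^2}.$$

In a regular slot, $|y_k|\le C$ and $|n\cdot y_k-z(s_k)|\le Ct$. By (7), $\mathcal R_k=O(Lt^4)=O(L^{-7/3})$.

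The action is optimal at $p=p(\tau)$. Its regret at $p'=p(\tilde\tau)$ is therefore at most
$$(p'-p)\cdot\big(y^j(s;p)-y^j(s;p')\big)=O(L^2t^6)=O(L^{-3}).$$
Thus, in every regular slot,
$$\mathbb E_{k-1}[D_k+V_{k+1}-V_k]\le\bar D^\circ+\frac{\kappa+o(1)}{(1-2\eta)^2L^2}.\tag{9}$$

*Step 3: exits through the limits on $T$.* A *run* is a maximal stretch of consecutive regular slots with $T>0$. Each run starts with $T\le C$. During a run,
$$T_{k+1}-T_k\le b\cdot y^0(s_k)+Ct.$$

Suppose that $e^{\theta T_k}h(s_{k-1})$ is a supermartingale during runs, where $h$ lies between two positive constants. By the maximal inequality, each run ends above $T_+$ with conditional probability at most $Ce^{-\theta T_+}$. At most one run starts per slot, so the long-run rate of such exits obeys the same bound. We now construct $h$.

In case 1, the function $u=b\cdot y^0+Ct$ is uniformly bounded. Its mean is at most $-\rho\Pr(q^\circ)/2$. By (4), $T_k+\hat u(s_{k-1})$ has bounded increments whose conditional mean is at most $-c$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $h=e^{\theta\hat u}$ works for a small fixed $\theta$. The exit rate is at most $Ce^{-c\ln^2L}$.

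In case 2, convexity gives $\Lambda_{y^0_2}(\theta_+)<0$. Let $h$ be the positive right eigenvector of the corresponding matrix, and take $\theta=\theta_+E^\circ$. For large $L$, the strict inequality absorbs the term $Ct$. The exit rate is at most
$$Ce^{-\theta_+(B_+-\sqrt B)}\le Ce^{-B/\ell+C\sqrt B}.$$
By (8), $B\ge(2\ell+\epsilon/2)\ln L$. Hence this rate is $o(L^{-2})$, even after multiplication by $B$.

Case 3 is the same. Exits below $-T_-$ are handled with $-y^1$ in place of $y^0$. In all cases,
$$(1+T_++T_-)\times(\text{rate of exits through }T)=o(L^{-2}).\tag{10}$$

*Step 4: exits through the limits on $Z$.* Let $Z^{\mathrm{in}}$ solve $\tau(Z^{\mathrm{in}})=t/2$. Partial fractions in (3) give
$$Z^{\mathrm{in}}\le\frac{\sigma^2}{\chi}\int_0^{t/2}\Big(\frac1{a^2+x^2}+\frac1{t^2-x^2}\Big)dx\le\Big(\frac12-\eta\Big)L+\frac Ct.$$
For large $L$, this is at least $\eta L/4$ below the limit $(1-\eta)L/2$.

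In a regular slot with $Z_k\ge Z^{\mathrm{in}}$, Lemma 2 gives
$$Z_{k+1}-Z_k\le u(s_k):=z(s_k)-\tfrac t2\chi^{\mathrm t}(s_k)+Ct^2,\qquad\bar u\le-ct.$$
So $Z_k+\hat u(s_{k-1})$ has bounded increments whose conditional mean is at most $-ct$.

Choose $C_1>|n|C_0+2\max|\hat u|$, which is possible with $C_1$ independent of $L$. A recovery that starts at $Z\ge Z^{\mathrm{in}}$ then surely lowers $Z+\hat u$.

Count each recovery as one step. For a small constant $c'$, the process $\exp[c't(Z+\hat u)]$ is a supermartingale while $Z^{\mathrm{in}}\le Z\le(1-\eta)L/2$. Each such stretch starts at $Z\le Z^{\mathrm{in}}+C$. As in Step 3, the exit rate is at most
$$Ce^{-c't\eta L/4}=Ce^{-cL^{1/6}}.\tag{11}$$
The lower limit on $Z$ is symmetric.

*Step 5: summation.* Consider a recovery from $Y$ with target $Y'$. By Lemmas 3 and 4, the expected sum of $D_k-\bar D^\circ+V_{k+1}-V_k$ over its slots is at most $C(1+|Y-Y'|)$. This is $O(1+T_++T_-)$ for an exit through $T$, and $O(L)$ for an exit through $Z$.

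By (10) and (11), recoveries contribute $o(L^{-2})$ per slot. Adding (9), and using that $V$ is bounded, we obtain under (8)
$$\Delta(A,B)\le\frac{\kappa+o(1)}{(1-2\eta)^2L^2}.\tag{12}$$

*Step 6: arbitrary sizes.* The policy never relies on overflow. Its analysis is therefore unchanged if the actual buffers are larger than those it was designed for.

If the inequalities in (8) fail, then
$$L'=\min\big\{e^{A/(2\ell_A+\epsilon)},\;e^{B/(2\ell_B+\epsilon)}\big\}<L.$$
For large $A$ and $B$, we can choose $A'\le A$ and $B'\le B$ with $B'+\vartheta A'=L'$ that satisfy (8) with $L'$ in place of $L$. By (12),
$$\Delta(A,B)\le2\kappa/L'^2\le e^{-A/(\ell_A+\epsilon)}+e^{-B/(\ell_B+\epsilon)}.$$
Taking $\eta$ small in (12) completes the proof. ∎

### Proof of Corollary 1

Parts (a) and (b) follow from Propositions 2 and 3, applied with a sufficiently small $\epsilon$.

For (c), use $\omega=1$, $Y^{\mathrm c}=0$ and $T_\pm=B/(4E^\circ)$. When $B$ exceeds a fixed constant, Step 1 holds with a constant margin, which suffices for feasibility and for Lemma 4. For large $A$, the hypothesis makes every regular increment of $T$ negative when $T>0$ and positive when $T\le0$. These increments are bounded, so there are no exits through $T$.

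Steps 2, 4 and 5 then give (12). The quadratic bound in Proposition 2 requires only $L\to\infty$. ∎

### Proof of Proposition 4

The minimizing actions are feasible for $\bar D^*$ and have mean distortion $\Phi(p^*)$. Every feasible point has mean distortion at least $\Phi(p)$, for all $p$. Hence $\bar D^*=\bar D^\circ=\Phi(p^*)$.

Now $\varphi_s$ is smooth near $p^*$. Take $n=(1,0)$, $L=A$, $p(\tau)=p^*+\tau n$ and $m=0$. The constant $\chi=-n^\top\nabla^2\Phi(p^*)\,n$ is positive because of the transmitter part.

With $m=0$, the nonlinear part of $V$ depends on $Y$ only through $Z$. Lemma 3 therefore holds for every $B$, with $|n\cdot y_k|\le A$ in place of $|y_k|$ in (7). The proof of the quadratic bound now gives $\Delta\ge cA^{-2}$. Taking $n=(0,1)$ and $L=B$ gives $\Delta\ge cB^{-2}$. ∎
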